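\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}

\title{A Short Analysis of Entropic Risk-Aware Monte Carlo Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{santos} on Monte Carlo tree search (MCTS) with \emph{entropic risk measure} (ERM) objectives. The theorem asserts that the estimate at the root: (i) \emph{converges} to the optimal ERM; and (ii) has \emph{polynomial concentration}. Our proof consists of one linear identity, valid at every internal node of the tree, and the textbook counting argument for upper confidence bounds, read in $L^p$. Hoeffding's inequality is the only concentration result we import. The same argument covers every positive exploration constant, every tail exponent, and ties between optimal actions.
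\end{abstract}

\section{Introduction}
Monte Carlo tree search (MCTS) plans in a Markov decision process (MDP) by simulating trajectories and letting a bandit rule choose the action at each node of a search tree \citep{kocsis}. The costs seen at a node drift as the nodes below it learn, so guarantees for the upper confidence bound (UCB) rule with independent samples \citep{auer} do not apply directly. \citet{shah} overcame this with polynomial exploration bonuses, and \citet{dam} and \citet{comer} developed their approach for stochastic transitions.

These works optimize an expectation. A risk-averse agent may prefer the \emph{entropic risk measure} (ERM) of the total cost \citep{howard}, which gives more weight to bad outcomes. \citet{santos} introduce an MCTS algorithm for this objective. Their main result, Theorem~5, shows that the empirical ERM at the root converges to the optimal ERM and that its error has polynomial tails.

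Their proof, the only one we know of, passes through four bandit theorems and ten lemmas. Its length has three sources. The ERM estimator is non-linear, which leads to a variational formula and to a comparison of two different estimators at each decision node. Sample sizes are random, which is dealt with separately for actions and for transitions. Lastly, the tail exponent worsens at each level, and the exploration constants are matched to it by a recursion. Appendix~\ref{app:related} discusses this proof and other earlier work.

In this work, we remove all three. First, we measure the error at a node by a \emph{sum of exponentiated costs of whole trajectories}, which splits exactly over the children of the node. Second, we bound the \emph{running maximum} of that sum, so a random sample size can simply be substituted into it. Third, we carry \emph{all moments at once}, so the induction hypothesis is the same at every depth and nothing needs tuning. The bottom-up induction is that of \citet{kocsis} and \citet{shah}, the counting argument is that of \citet{auer}, and the exponential change of variables goes back to \citet{howard}.

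Sec.~\ref{sec:background} fixes the setting. In Sec.~\ref{sec:bandits}, we bound the number of suboptimal selections in a non-stationary bandit. In Sec.~\ref{sec:mcts}, we describe the algorithm and prove the main theorem. Finally, Sec.~\ref{sec:example} shows by example that finite branching is needed.

\paragraph{Contributions}
Our contribution is a \emph{simpler proof} of Theorem~5 of \citet{santos}, for the same algorithm and with the same rate, that uses none of their lemmas. As a by-product, the exploration constants and the tail exponent become arbitrary, and optimal actions need not be unique.

\section{Background}\label{sec:background}

\subsection{Markov decision processes}
We consider an MDP with states $\cS$, actions $\cA$, transition laws $P^a(s,\cdot)$, initial state $s_0$, discount factor $\gamma\in(0,1]$, and horizon $H$. The total cost of a trajectory $(s_0,a_0,\ldots,s_H)$ is
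\[
G=\sum_{h=0}^{H-1}\gamma^h c_h(s_h,a_h)+\gamma^H c_H(s_H).
\]

\begin{assumption}\label{as:mdp}
The sets $\cS$ and $\cA$ are finite, $s_0$ is fixed, and all costs $c_h$ take values in $[-R,R]$.
\end{assumption}

\noindent \citet{santos} call the two spaces discrete. Their constants depend on $|\cS|$ and $|\cA|$, so this means finite; see also Sec.~\ref{sec:example}.

\subsection{Risk-aware Markov decision processes}
Fix $\beta>0$, and let $\ERM_\beta(X)=\beta^{-1}\ln\EE[e^{\beta X}]$ and $\beta_h=\beta\gamma^h$. Starting from $V^*_H=c_H$, define
\begin{equation}\label{eq:bellman}
Q^*_h(s,a)=\ERM_{\beta_h}\big(c_h(s,a)+\gamma V^*_{h+1}(s')\big),\qquad V^*_h(s)=\min_{a\in\cA}Q^*_h(s,a),
\end{equation}
where $s'\sim P^a(s,\cdot)$. Then $V^*_0(s_0)$ is the minimum of $\ERM_\beta(G)$ over policies \citep{hau}.

\subsection{Tame sequences}
Fix $\eta\in[1/2,1)$ throughout, and write $\|X\|_p=(\EE|X|^p)^{1/p}$. We call a random sequence $(X(n))_{n\ge1}$, with the convention $X(0)=0$, \emph{tame} if
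\[
\Big\|\max_{k\le n}|X(k)|\Big\|_p=\cO(n^\eta)\qquad\text{for every } 1\le p<\infty.
\]
Constants in $\cO(\cdot)$ may depend on $p$, on the problem, and on the parameters of the algorithm, but never on a time index.

\begin{lemma}\label{lem:tame}
The following sequences are tame:
\begin{enumerate}
\item[(a)] finite linear combinations of tame sequences, and sequences dominated in absolute value by a tame one;
\item[(b)] $X(T(n))$, where $X$ is tame and $T(n)\in\{0,\ldots,n\}$ are arbitrary random integers;
\item[(c)] the partial sums $S(n)$ of bounded i.i.d.\ random variables with mean zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the triangle inequality and the monotonicity of $\|\cdot\|_p$. Part (b) holds because $\max_{k\le n}|X(T(k))|\le\max_{k\le n}|X(k)|$. For (c), let $M>0$ bound the summands in absolute value. The maximal form of Hoeffding's inequality \citep[Sec.~2]{hoeffding} states that
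\[
\PP\Big[\max_{k\le n}|S(k)|\ge z\sqrt n\Big]\le 2e^{-z^2/(2M^2)}\qquad\text{for all } z>0.
\]
Thus each moment of $n^{-1/2}\max_{k\le n}|S(k)|$ is bounded in $n$, which suffices since $\eta\ge1/2$.
\end{proof}

\section{Non-stationary multi-armed bandits}\label{sec:bandits}
In this section, we prove the one fact about bandits that we need. There are $K$ arms. Arm $i$ has a value $\mu_i\in\mathbb R$, and a random estimate $\hat\rho_{i,k}$ of that value is available after $k\ge1$ selections of the arm. The estimates may have any form and any dependence on each other, subject to the following condition.

\begin{assumption}\label{as:bandit}
For each arm $i$, the sequence $k(\hat\rho_{i,k}-\mu_i)$, $k\ge 1$, is tame.
\end{assumption}

\paragraph{A UCB-based algorithm with polynomial bonuses}
Fix any $C>0$ and let $\kappa=\eta(1-\eta)$. Let $T_i(t)$ count the selections of arm $i$ in the first $t$ rounds. After $t$ rounds, the algorithm selects an untried arm if there is one, and otherwise an arm in
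\begin{equation}\label{eq:ucb}
\argmin_{i}\big\{\hat\rho_{i,T_i(t)}-b_{t,T_i(t)}\big\},\qquad b_{t,k}=\frac{C\,t^{\kappa}}{k^{1-\eta}}.
\end{equation}
Ties are broken by any rule.

\begin{theorem}\label{thm:bandit}
Under Assumption~\ref{as:bandit}, the sequence $T_i(n)$ is tame for every arm $i$ with $\mu_i>\min_j\mu_j$.
\end{theorem}
\begin{proof}
Call a triple $(j,t,k)$ with $1\le k\le t$ a \emph{failure} if $|\hat\rho_{j,k}-\mu_j|>b_{t,k}$, that is, if $k|\hat\rho_{j,k}-\mu_j|>Ct^\kappa k^\eta$. Let $B$ be the total number of failures. Given $p\ge1$, apply Markov's inequality to the moment of order $3p/\kappa$. By Assumption~\ref{as:bandit}, the triple $(j,t,k)$ is a failure with probability $\cO(t^{-3p})$, uniformly in $j$ and $k$. The indicator of this event therefore has $L^p$ norm $\cO(t^{-3})$. There are $Kt$ triples for each $t$, so
\[
\|B\|_p\le\sum_{t\ge1}Kt\cdot\cO(t^{-3})<\infty.
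\]

Let $i^*$ be any optimal arm and put $A=\big(2C/(\mu_i-\mu_{i^*})\big)^{1/(1-\eta)}$. Suppose that arm $i$ is selected after $t<n$ rounds, with $k=T_i(t)>An^\eta$. Since $k\ge1$, the selection is made by \eqref{eq:ucb}, and $k^*=T_{i^*}(t)\ge1$. Since $k>At^\eta$, we have $2b_{t,k}<\mu_i-\mu_{i^*}$. One of $(i,t,k)$ and $(i^*,t,k^*)$ must be a failure, as otherwise
\[
\hat\rho_{i,k}-b_{t,k}\;\ge\;\mu_i-2b_{t,k}\;>\;\mu_{i^*}\;\ge\;\hat\rho_{i^*,k^*}-b_{t,k^*},
\]
contrary to \eqref{eq:ucb}. Different selections have different $t$, so there are at most $B$ selections of this kind. At most $1+An^\eta$ selections of arm $i$ have $k\le An^\eta$. Hence
\[
T_i(n)\le 1+An^\eta+B.
\]
As $T_i$ is non-decreasing, it is tame.
\end{proof}

\noindent The proof spends a moment of order $3p/\kappa$ to obtain one of order $p$. A loss of this kind is what leads to depth-dependent exponents in earlier analyses. Here it is harmless, because every moment is available and the bonus does not depend on $p$.

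\section{Entropic risk-aware Monte Carlo tree search}\label{sec:mcts}
In this section, we recall the algorithm of \citet{santos} and prove their theorem.

The nodes of the search tree are the histories whose transitions have positive probability. At depth $h<H$, there are \emph{decision nodes} $(s_0,a_0,\ldots,s_h)$ and their children, the \emph{chance nodes} $(s_0,a_0,\ldots,s_h,a_h)$. A child of a chance node appends a next state. The \emph{leaves} $(s_0,a_0,\ldots,s_H)$ have depth $H$. Each iteration of the algorithm follows one trajectory from the root to a leaf. For a node $v$ of depth $h$, let $x_{v,t}$ be the remaining cost $\sum_{j=h}^{H-1}\gamma^{j-h}c_j(s_j,a_j)+\gamma^{H-h}c_H(s_H)$ of the $t$-th trajectory through $v$, and let
\begin{equation}\label{eq:estimator}
\hat\rho_{v,n}=\frac1{\beta_h}\ln\Big(\frac1n\sum_{t=1}^n e^{\beta_h x_{v,t}}\Big).
\end{equation}
A chance node reads its successive next states from its own i.i.d.\ sequence with law $P^{a_h}(s_h,\cdot)$. A decision node of depth $h$ runs algorithm \eqref{eq:ucb} with a constant $C=C_h>0$: the rounds are its visits, the arms are its children $u$, and the estimates are $\hat\rho_{u,k}$. The output after $n$ iterations is $\hat V_n(s_0)=\hat\rho_{\mathrm{root},n}$.

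\citet{santos} write the bonus at depth $h$ as $(\theta^L_{h+1})^{1/\xi_{h+1}}\,t^{\alpha_{h+1}/\xi_{h+1}}/k^{1-\eta_{h+1}}$, and their Theorem~5 takes $\eta_{h+1}=\eta$ and $\alpha_{h+1}=\eta(1-\eta)\xi_{h+1}$. This is exactly the bonus in \eqref{eq:ucb}, with $C_h=(\theta^L_{h+1})^{1/\xi_{h+1}}$.

Almost surely, every node is visited infinitely often, so \eqref{eq:estimator} is defined for all $n$. Indeed, the root has this property, and i.i.d.\ sampling passes it from a chance node to its children. At a decision node, the estimates are bounded. The index in \eqref{eq:ucb}, divided by $t^\kappa$, therefore tends to zero for a child selected infinitely often and to a negative limit for any other child. Some child is of the first kind and keeps attaining the minimum, so none is of the second.

\begin{theorem}\label{thm:mcts}
Let Assumption~\ref{as:mdp} hold, let $1/2\le\eta<1$, and let $C_0,\ldots,C_{H-1}>0$ be arbitrary. Then the sequence $n\hat V_n(s_0)-nV^*_0(s_0)$ is tame. In particular:
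\begin{enumerate}
\item $\EE|\hat V_n(s_0)-V_0^*(s_0)|=\cO(n^{\eta-1})$, and so $\lim_{n\to\infty}\EE[\hat V_n(s_0)]=V^*_0(s_0)$.
\item For every $\xi_0>1$ there is $\theta_0>1$ such that, for all $n\ge1$ and $z\ge1$,
\[
\PP\Big[\big|n\hat V_n(s_0)-nV^*_0(s_0)\big|\ge n^\eta z\Big]\le\frac{\theta_0}{z^{\xi_0}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Change of variables.} Let $v$ be a node of depth $h$. Put $\mu_v=Q^*_h(s_h,a_h)$ if $v$ is a chance node and $\mu_v=V_h^*(s_h)$ otherwise. Using the costs incurred on the way to $v$, define
\[
\phi_v(x)=\exp\Big(\beta\sum_{j<h}\gamma^jc_j(s_j,a_j)+\beta_hx\Big),\qquad
W_v=\phi_v(\mu_v),\qquad
D_v(n)=\sum_{t=1}^n\big(\phi_v(x_{v,t})-W_v\big).
\]
A decision node shares its increasing map $\phi_v$ with its children. The child $u$ of a chance node $v$ with next state $s'$ has $W_u=\phi_v\big(c_h(s_h,a_h)+\gamma V^*_{h+1}(s')\big)$. Thus \eqref{eq:bellman} becomes
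\begin{equation}\label{eq:linear}
W_v=\min_uW_u\ \text{ at decision nodes},\qquad W_v=\sum_u P(u\mid v)\,W_u\ \text{ at chance nodes},
\end{equation}
where $u$ ranges over the children of $v$ and $P(u\mid v)$ is the transition probability.

By \eqref{eq:estimator}, $D_v(n)=n\big(\phi_v(\hat\rho_{v,n})-\phi_v(\mu_v)\big)$. Both $\hat\rho_{v,n}$ and $\mu_v$ are at least $-(H+1)R$, and $\phi_v'$ is positive and increasing. With $\Lambda_v=1/\phi_v'(-(H+1)R)$, the mean value theorem gives
\begin{equation}\label{eq:lipschitz}
n|\hat\rho_{v,n}-\mu_v|\le\Lambda_v|D_v(n)|.
\end{equation}
We show by induction, from the leaves up, that every $D_v$ is tame.

\medskip\noindent
\emph{Base case.} At a leaf, $x_{v,t}=c_H(s_H)=\mu_v$, so $D_v=0$.

\medskip\noindent
\emph{Induction step.} Suppose that $D_u$ is tame for each child $u$ of $v$. Let $T_u(n)$ count how many of the first $n$ trajectories through $v$ continue to $u$. As $v$ is the only parent of $u$, these are the first $T_u(n)$ trajectories through $u$. Moreover, $\phi_v(x_{v,t})=e^{\beta G}$, where $G$ is the total cost of the trajectory, so this number is the same at every node on the trajectory. Grouping trajectories by child yields the identity
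\begin{equation}\label{eq:identity}
D_v(n)=\sum_uD_u\big(T_u(n)\big)+\sum_u(W_u-W_v)\,T_u(n).
\end{equation}
The first sum is tame by Lemma~\ref{lem:tame}(a,b). For the second, there are two cases.
\begin{itemize}
\item If $v$ is a chance node, the second sum equals $\sum_{t\le n}(W_{u_t}-W_v)$, where $u_t$ is the child drawn at the $t$-th visit. The summands are bounded and i.i.d., with mean zero by \eqref{eq:linear}. Lemma~\ref{lem:tame}(c) applies.
\item If $v$ is a decision node, its optimal children have $W_u=W_v$ and contribute nothing. By \eqref{eq:lipschitz} and the induction hypothesis, the children of $v$ satisfy Assumption~\ref{as:bandit} with values $\mu_u$. Hence $T_u$ is tame for each suboptimal child, by Theorem~\ref{thm:bandit}.
\end{itemize}
In both cases $D_v$ is tame, which completes the induction.

\medskip\noindent
\emph{The root.} By \eqref{eq:lipschitz}, $n\hat V_n(s_0)-nV_0^*(s_0)$ is tame. Part~1 is the case $p=1$, and part~2 is Markov's inequality with $p=\xi_0$.
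\end{proof}

\noindent Theorem~5 of \citet{santos} asserts convergence and the two one-sided tail bounds for \emph{some} constants $\theta^L_h$, \emph{some} $\xi_0>1$, and some $\eta_0\in[1/2,1)$ in place of $\eta$. Their proof gives $\eta_0=\eta$ and $\xi_0=\alpha_1-1$. Theorem~\ref{thm:mcts} contains this statement, including the rate $\cO(n^{-1/2})$ at $\eta=1/2$. It also covers the fixed exploration constants used in their experiments. Their appendix allows bounded i.i.d.\ terminal costs as well. In that case we set $V^*_H(s)=\ERM_{\beta_H}(c_H(s))$, the base case becomes Lemma~\ref{lem:tame}(c), and the rest is unchanged.

As in the original theorem, $\theta_0$ depends on the instance, in particular on $\beta$, $H$, and the positive gaps $Q_h^*-V_h^*$. We have not tried to optimize it.

\section{An illustrative example}\label{sec:example}
Our proof uses finiteness only to ensure that each node has finitely many children. The following example, which is not needed for the proof, shows that polynomial concentration can fail on a countably infinite state space, whatever the exploration constants.

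Take $H=2$, $\gamma=1$, $\cA=\{0,1\}$, and $\cS=\{s_0\}\cup\{2,3,\ldots\}$. Both actions lead from $s_0$ to the absorbing state $j$ with probability $p_j=\lambda/(j\ln^2j)$, where $\lambda$ is the normalizing constant. Let $c_1(j,a)=a$ and let all other costs be zero, so that $V_0^*(s_0)=0$.

If $j$ is drawn at least three times in $n$ iterations, then one of the two nodes $(s_0,a_0,j)$ is visited twice and tries the action of cost $1$. By Jensen's inequality, $n\hat V_n(s_0)$ is at least the number of such $j$. For large $n$, every $2\le j\le\lambda n/(8\ln^2n)$ has $np_j\ge8$. By Chebyshev's inequality, each of these states is drawn at least three times with probability at least $1/2$. Hence $\EE[\hat V_n(s_0)]=\Omega(1/\ln^2n)$. A tail bound with $\xi_0>1$ and $\eta_0<1$ would instead integrate to $\EE[\hat V_n(s_0)]=\cO(n^{\eta_0-1})$.

\section{Conclusion}
Convergence and polynomial concentration of entropic risk-aware MCTS follow from identity \eqref{eq:identity}, with Hoeffding's inequality at chance nodes and a count of suboptimal selections at decision nodes. The non-linearity of the ERM costs one application of the mean value theorem. The best dependence of the constants on $\beta$ and $H$ is left for future work.

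\appendix
\section{Extended related work}\label{app:related}

\subsection{Risk-neutral MCTS}
\citet{kocsis} view each node as a non-stationary bandit and argue by induction on depth. \citet{shah} carry out this plan with polynomial bonuses. The bonus in \eqref{eq:ucb} and the threshold $An^\eta$ in Theorem~\ref{thm:bandit} are theirs. \citet{dam} and \citet{comer} propagate concentration through chance nodes and decision nodes in turn. These three analyses track a tail bound at a fixed sample size, with an exponent that changes with depth. We keep their induction but replace its hypothesis by tameness. Pathwise bounds involving a random variable with finite moments of every order also appear in the analysis of graph search by \citet{tran}.

\subsection{Multi-armed bandits}
Bounding the selections of a suboptimal arm by a threshold plus a number of failed confidence intervals is the argument of \citet{auer}. They take the expectation of that number, and we take its $L^p$ norm. At a decision node, \eqref{eq:identity} is the usual split of regret into estimation error and gap-weighted counts. Theorems~1--4 of \citet{santos} concern bandits whose arms satisfy a tail bound with a single exponent. We neither use nor reprove them, since the arms that arise in the tree satisfy such bounds for every exponent.

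\subsection{Risk-aware MCTS}
The linear form \eqref{eq:linear} of the entropic Bellman equations is classical \citep{howard}, and \citet{fei} use it to analyze regret in reinforcement learning. \citet{hayes} run MCTS on a utility of the full return, including the part already accrued. \citet{santos} observe that an exponential utility makes this a second algorithm for the ERM. We use the same quantity $e^{\beta G}$, but only in the analysis: the algorithm of Sec.~\ref{sec:mcts} still compares the logarithmic estimates \eqref{eq:estimator}.

To analyze that algorithm, \citet{santos} first control a visit-weighted average of the ERM estimates of the arms, through the optimized certainty equivalent formula. They then compare this average with the ERM of the pooled costs, and treat random transitions in a further lemma. Identity \eqref{eq:identity} takes the place of these three steps. For a different objective, the nested conditional value-at-risk, \citet{trinh} bound the error at a node by the errors of its children plus the suboptimal counts, which is an inequality analogous to \eqref{eq:identity}. They also remark that ties can be handled by counting only strictly suboptimal actions.

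\end{document}
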